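# Exact Worst-Case Monte Carlo Cost Exponents for Linear–Quadratic Stochastic Control with Exogenous Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic control problems in which each action depends on an exogenous observation, and the observations need not be nested in time. The state is affine in the control with a bounded kernel, and conditional simulation is available. For unconstrained quadratic tracking with weight $\lambda$ and a target with exponential tails, we determine the worst-case cost over all dimensions and information patterns, up to logarithmic factors. Put $\gamma=\max\{2,\pi/(2\arctan\lambda^{-1/2})\}$. Root mean square error $\epsilon$ costs $\epsilon^{-\gamma}$ for an optimal action and $\epsilon^{-\max\{2,\gamma/2\}}$ for the optimal value. The lower bounds hold for all randomized algorithms, already with a scalar state. For convex state costs with $\lambda$-Lipschitz gradient, quadratic control cost and pointwise convex constraints, a multilevel gradient projection method has polynomial cost with exponent $O(\sqrt{1+\lambda})$ under a moment condition. This order is optimal.

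**Keywords:** multilevel Monte Carlo; gradient projection; stochastic optimal control; team decision problem; complexity lower bound

## 1. Introduction

Gradient projection is a standard method for stochastic optimal control with deterministic controls [1,2]. Its gradient is an expectation. Ye and Luo [3] estimated this expectation by multilevel Monte Carlo (MLMC) [4] and bounded the cost of one gradient. They proposed the same approach for other problems whose optimality conditions contain expectations. Behind this lies a general question: can a strongly convex stochastic control problem be solved at roughly the price $\epsilon^{-2}$ of one expectation?

A deterministic control uses no information. When the control uses an observation, the gradient becomes a conditional expectation. If past observations are retained (perfect recall), the conditioning σ-fields are nested. For decentralized teams and controllers with limited memory, they are not. Radner [5] derived optimality conditions for convex static teams and solved the quadratic Gaussian case. Finite team problems without convexity are NP-hard [6].

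Recent simulation methods concern nested information. Zhang and Jaillet [7] and Cetin, Chen and Goldberg [8] evaluate gradient iterates recursively, with basic cost bounds of the form $\exp(\mathrm{poly}(1/\epsilon))$, and also study accelerated variants. MLMC treats nested expectations of fixed depth at nearly the Monte Carlo rate [9,10], and discounted Bellman equations at polynomial cost [11]. Related query bounds for linear systems and matrix functions [12,13] depend on sparsity, which is unbounded here. We know of no earlier matching bounds for convex control with general information.

We show that, for general exogenous information, the answer to the question changes at explicit thresholds. Assume that the state is affine in the control with kernel bounded by one, the control cost is $\frac12|u|^2$, and the state cost is convex with $\lambda$-Lipschitz gradient. Define

$$\gamma=\max\Big\{2,\ \frac{\pi}{2\arctan \lambda^{-1/2}}\Big\}.\tag{1}$$

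Under the moment conditions and simulation model of Section 2, the worst-case costs for fixed $\lambda$ are as follows.

| Problem class | One optimal action | Optimal value |
|---|---|---|
| Quadratic and unconstrained, up to logarithms | $\epsilon^{-\gamma}$ | $\epsilon^{-\max\{2,\gamma/2\}}$ |
| Convex with pointwise constraints | $\epsilon^{-\Theta(\sqrt{1+\lambda})}$ | $\epsilon^{-\Theta(\sqrt{1+\lambda})}$ |

In the quadratic class, the exponent 2 is lost for actions exactly when $\lambda>1$, and for values exactly when $\lambda>3+2\sqrt2$. The hard example is the scalar system $dy=u\,dt$, with a controller that at each time lacks just one of $O(|\log\epsilon|^4)$ independent variables. With perfect recall, the same problem costs $O(\epsilon^{-2})$ for every $\lambda$.

The proofs build on several known ideas. Random walks for linear equations go back to von Neumann and Ulam [14], and conformal continuation of their series appears in [15]. Complex analysis yields estimators and sharp exponents in population recovery [16,17]. Moment matching gives lower bounds for spectral estimation in [18]. Our treatment of adaptive queries adapts Gaussian arguments for decision trees [19,20]. The convex upper bound combines Nesterov's acceleration with recursive MLMC as in [9–11].

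Section 2 states the problem, and Section 3 collects standard tools. Section 4 contains the algorithms, Section 5 the lower bounds, and Section 6 the conclusions.

## 2. Stochastic Optimal Control Problem

Let $(\Omega,\mathcal F,\mathbb P)$ be a standard Borel probability space. At time $t\in[0,1]$ the controller observes $G_t(\omega)$, which takes values in a standard Borel space and does not depend on the control. We assume no inclusions between the σ-fields $\mathcal G_t=\sigma(G_t)$. All data are jointly measurable.

Call $z=(t,G_t(\omega))$ an *information state*. Let $\mu$ be its law under $dt\otimes\mathbb P$, and let $\mathbb P_z$ be the conditional law of $\omega$ given $z$. A control is a function $u\in L^2(\mu;\mathbb R^m)$, and we write $u_t(\omega)=u(t,G_t(\omega))$. It is admissible if its values lie in a set $K$. The problem is to minimize

$$J(u)=E\int h(t,\omega,y_t)\,\nu(dt)+\frac12E\int_0^1|u_t|^2dt,\tag{2}$$

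$$y_t=(Su)(t,\omega):=\int_0^1\Phi(t,s,\omega)u_s(\omega)\,ds\in\mathbb R^d.\tag{3}$$

Here $\nu$ is a probability measure on $[0,1]$, so both running and terminal costs are allowed.

This covers $dy=(A_ty+B_tu)dt+\sigma_tdW_t$ with bounded, possibly random, $A$ and $B$. Variation of constants gives $\Phi$, and the uncontrolled part of the state is absorbed into $h$. Constant $G$ gives deterministic controls, as in Example 2 of [3].

Fix $\lambda>0$ and put $\kappa=1+\lambda$. We write $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|=\|\cdot\|_2$.

**Hypothesis 1 (H1).** The matrices $\Phi(t,s,\omega)$ have operator norm at most one. The set $K$ is closed and convex and contains $0$.

**Hypothesis 2 (H2).** Each $h(t,\omega,\cdot)$ is convex with $\lambda$-Lipschitz gradient. Under $\nu\otimes\mathbb P$, we have $\|h(\cdot,\cdot,0)\|_2\le4\kappa$ and $\|\nabla h(\cdot,\cdot,0)\|_4\le4\kappa$.

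**Hypothesis 3 (H3).** $K=\mathbb R^m$ and $h(t,\omega,y)=\frac\lambda2|y-\xi(t,\omega)|^2$, where $E\int e^{|\xi|}d\nu\le e$.

H3 gives $\|\xi\|_4^4\le24(e-1)$ and hence implies H2. Under H1 and H2, $J$ is 1-strongly convex with $\kappa$-Lipschitz gradient. It has a unique admissible minimizer $u^*$, and we put $V=J(u^*)$. There are two computational tasks.

- **Task A (action).** Given $z\sim\mu$, return $\hat u$ with $E|\hat u-u^*(z)|^2\le\epsilon^2$.
- **Task V (value).** Return $\hat V$ with $E|\hat V-V|^2\le\epsilon^2$.

Each of the following counts as one operation:

- a draw from $\mathbb P$, $\mathbb P_z$, $\nu$ or the uniform distribution;
- an evaluation of $G$, $\xi$, $h$, $\nabla h$ or the projection $\mathbf P_K$;
- a product of $\Phi$ or $\Phi^\top$ with a vector;
- an elementary operation on real numbers or vectors.

The *cost* is the expected number of operations, averaged also over $z$ in Task A. Positive constants $c,C$ may change between occurrences and depend only on $\lambda$.

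## 3. Review of Gradient Projection and Monte Carlo Sampling

### 3.1. Gradient Projection Method

The gradient of (2) is $J'(u)=u+S^*\nabla h(Su)$. At an information state $z$ with time component $s$,

$$(S^*p)(z)=\iint\Phi(t,s,\omega)^\top p(t,\omega)\,\nu(dt)\,\mathbb P_z(d\omega).\tag{4}$$

Starting from $u^{(0)}=v^{(0)}=0$, the accelerated iteration is

$$u^{(n+1)}=\mathbf P_K\big(v^{(n)}-\kappa^{-1}J'(v^{(n)})\big),\qquad v^{(n+1)}=u^{(n+1)}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big(u^{(n+1)}-u^{(n)}\big).\tag{5}$$

The next estimate is [21, Theorem 10.42], whose proof applies unchanged in Hilbert space.

**Lemma 1.** Under H1 and H2,
$$J(u^{(n)})-V\le(1-\kappa^{-1/2})^n\big(J(0)-V+\tfrac12\|u^*\|^2\big).$$

Strong convexity gives $\frac12\|u^*\|^2\le J(0)-V\le\frac12\|J'(0)\|^2\le8\kappa^2$. Therefore

$$\tfrac12\|u^{(n)}-u^*\|^2\le J(u^{(n)})-V\le16\kappa^2e^{-n/\sqrt\kappa}.\tag{6}$$

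Under H3, put $H=S^*S$ and $b=S^*\xi$. Then $0\preceq H\preceq I$ and

$$u^*=\lambda(I+\lambda H)^{-1}b,\qquad V=\frac\lambda2\|\xi\|^2-\frac{\lambda^2}2\langle b,(I+\lambda H)^{-1}b\rangle.\tag{7}$$

### 3.2. Monte Carlo Sampling

By (3) and (4), both $S$ and $S^*$ have the form

$$g\longmapsto E[Mg(z')\mid z].\tag{8}$$

The pair $(M,z')$ is drawn from $z$ in a bounded number of operations, and the matrix $M$ has norm at most one. For $S^*$, if $z\sim\mu$, then $z'\sim\nu\otimes\mathbb P$. For $S$, these two laws are exchanged.

Let $X_1,\dots,X_n$ be Euclidean random vectors that are independent and centered conditionally on $z$. Expanding the fourth power gives

$$\Big\|\sum_iX_i\Big\|_4^2\le\sqrt3\sum_i\|X_i\|_4^2.\tag{9}$$

If also $|X_i|\le r$, then [22, Theorem 3.5] gives

$$\mathbb P\Big(\Big|\frac1n\sum_iX_i\Big|>\tau\ \Big|\ z\Big)\le2e^{-n\tau^2/(2r^2)}.\tag{10}$$

Neither bound depends on the dimension.

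## 4. Monte Carlo and MLMC Methods for the Control Problem

In Sections 4.1 and 4.2, assume H1 and H3 and let $0<\epsilon<1/e$. It suffices to achieve error $C\epsilon$, since $\epsilon$ can then be rescaled. We make two reductions.

First, if $\lambda<1$, replacing $(\lambda,\Phi,\xi)$ by $(1,\sqrt\lambda\Phi,\sqrt\lambda\xi)$ leaves $J$ and $\gamma$ unchanged. So assume $\lambda\ge1$ and write
$$\theta=\arctan\lambda^{-1/2}\le\pi/4,\qquad\gamma=\pi/(2\theta).$$

Second, set $\xi$ to zero where $|\xi|>B:=8|\log\epsilon|$. This changes $\xi$ in $L^2$ by at most $\|\xi\|_4e^{(1-B)/4}\le C\epsilon^2$. By (7), $u^*$ and $V$ change by at most $C\epsilon^2$. So assume $|\xi|\le B$.

### 4.1. Monte Carlo Method for the Optimal Action

For $\lambda>1$ the Neumann series for (7) can diverge, so we use a different power series. Given an integer $L\ge2$, put $\varrho=1-1/L$, $\vartheta=\arctan\sqrt{\varrho/\lambda}$ and $\mathbb D=\{x\in\mathbb C:|x|<1/\varrho\}$. Define

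$$F_l(x)=\frac{\cos\big(l\operatorname{artanh}\sqrt{\varrho x}\big)}{\cosh(l\vartheta)},\qquad0\le l\le L.\tag{11}$$

**Lemma 2.** Each $F_l$ is holomorphic on $\mathbb D$ with real Taylor coefficients. We have $F_0=1$, $F_l(-1/\lambda)=1$, and

$$\sup_{[0,1]}|F_l|\le6e^{-l\theta},\qquad\sup_{\mathbb D}|F_l|\le6e^{l(\pi/4-\theta)}.\tag{12}$$

If $F$ is holomorphic on $\mathbb D$ and $F(-1/\lambda)=0$, then $\sup_{\mathbb D}|F(x)/(1+\lambda x)|\le L\sup_{\mathbb D}|F|$.

**Proof.** The numerator in (11) is even in $\sqrt{\varrho x}$, so it is holomorphic in $x$. The value at $-1/\lambda$ follows from $\operatorname{artanh}(iy)=i\arctan y$.

Since $\theta-\vartheta\le1/L$, the denominator is at least $\frac12e^{l\theta-1}$. The numerator has modulus at most one on $[0,1]$. On $\mathbb D$ its modulus is at most $e^{l\pi/4}$, because $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ on the unit disc. This proves (12).

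The last claim follows from the maximum principle, as $|1+\lambda x|\ge\lambda/\varrho-1\ge1/L$ on $\partial\mathbb D$. □

Let $p(x)=\sum_jp_jx^j$ be bounded and holomorphic on $\mathbb D$, with real coefficients.

**Algorithm 1: one sample of $p(H)b$ at $z$**

1. Draw $j\ge0$ with probability $\varrho^j/L$.
2. Starting from $z$, draw successively the $2j+1$ transitions (8) belonging to $(S^*S)^jS^*$.
3. Apply the ordered product of their matrices to the value of $\xi$ at the last point. Call the result $Z$.
4. Return $X=Lp_j\varrho^{-j}Z$.

We have $E[Z\mid z,j]=(H^jb)(z)$ and $|Z|\le B$. Cauchy's estimate gives $|p_j|\le\varrho^j\sup_{\mathbb D}|p|$. Hence

$$E[X\mid z]=(p(H)b)(z),\qquad|X|\le BL\sup_{\mathbb D}|p|.\tag{13}$$

For the functions used below, $p_j$ can be computed in $O((j+1)^2)$ operations from the binomial series of $(1+w)^{il/2}(1-w)^{-il/2}$. One sample therefore costs $O(L^2)$.

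**Theorem 1.** Under H1 and H3, for $0<\epsilon<1/e$, Task A can be solved at cost at most $C\epsilon^{-\gamma}|\log\epsilon|^C$.

**Proof.** Take $L=\lceil|\log\epsilon|/\theta\rceil$ and $p(x)=\lambda(1-F_L(x))/(1+\lambda x)$. By (7), (12) and the spectral theorem,
$$\|p(H)b-u^*\|\le6\lambda e^{-L\theta}\|b\|\le C\epsilon.$$
By Lemma 2 and (13), a sample satisfies $|X|\le7\lambda BL^2e^{L(\pi/4-\theta)}$. The average of $\lceil B^2L^4e^{L\pi/2}\rceil$ conditionally independent samples thus has statistical error at most $7\lambda e^{-L\theta}\le C\epsilon$. Finally, $e^{L\pi/2}\le C\epsilon^{-\gamma}$. □

### 4.2. Multilevel Monte Carlo Method for the Optimal Value

We will express the value through squared norms of small conditional means. The spectral theorem controls these means only in $L^2$, so they may be large on rare information states. Thresholding on each level deals with this.

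**Lemma 3.** Suppose we can draw $z$ and, given $z$, independent copies of a vector $X$ with $|X|\le M$. Let $g(z)=E[X\mid z]$ satisfy $\|g\|\le\sigma\le M$. For $\eta>0$, put $\Lambda=1+\log^+(M^2/\eta)$. Then $\|g\|^2$ can be estimated with root mean square error at most $6\eta$ from at most $C\Lambda^3M^2\sigma^2\eta^{-2}$ draws.

**Proof.** If $\eta\ge M\sigma$, return zero. Otherwise let $\bar X_j$ be the average of $2^j$ copies at the same $z$, and define
$$\tau_j=4M\sqrt{\Lambda2^{-j}},\qquad\Psi_j=(|\bar X_j|-\tau_j)_+^2.$$
Note that $\Psi_0=0$.

By (10), the event $|\bar X_j-g|>\tau_j$ has probability at most $2e^{-2\Lambda}\le\eta^2/M^4$. Outside this event,
$$(|g|-2\tau_j)_+^2\le\Psi_j\le|g|^2,\qquad\text{so}\qquad0\le|g|^2-\Psi_j\le4\tau_j|g|.$$
Both $|g|^2$ and $\Psi_j$ always lie in $[0,M^2]$. Hence $\||g|^2-\Psi_j\|\le4\tau_j\sigma+\eta$.

Let $r$ be the least integer with $4\tau_r\sigma\le\eta$. Then $2^r\le512\Lambda M^2\sigma^2\eta^{-2}$ and $1\le r\le C\Lambda$. For $1\le j\le r$, the preceding bound gives
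$$\|\Psi_j-\Psi_{j-1}\|\le5\eta\,2^{(r-j)/2},$$
where both levels use the same $z$.

Estimate $E[\Psi_j-\Psi_{j-1}]$ from $r2^{r-j}$ independent samples, and sum over $j$. The bias is at most $2\eta$ and the variance is at most $25\eta^2$. The number of draws is $O(r^22^r)$. □

**Theorem 2.** Under H1 and H3, for $0<\epsilon<1/e$, Task V can be solved at cost at most $C\epsilon^{-\max\{2,\gamma/2\}}|\log\epsilon|^C$.

**Proof.** Plain Monte Carlo estimates the term $\|\xi\|^2$ in (7) at cost $C\epsilon^{-2}$. For the other term, take $L=1+\lceil|\log\epsilon|/(2\theta)\rceil$ and
$$p_l^\pm=\frac12\Big(\frac{F_{l-1}-F_l}{1+\lambda x}\pm(F_{l-1}+F_l)\Big),\qquad1\le l\le L.$$
Then $(p_l^+)^2-(p_l^-)^2=(F_{l-1}^2-F_l^2)/(1+\lambda x)$. Telescoping yields
$$\langle b,(I+\lambda H)^{-1}b\rangle=\sum_{l=1}^L\big(\|p_l^+(H)b\|^2-\|p_l^-(H)b\|^2\big)+\langle b,F_L(H)^2(I+\lambda H)^{-1}b\rangle.$$
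By (12), the last term lies between $0$ and $Ce^{-2L\theta}\le C\epsilon$.

Apply Lemma 3 to each of the $2L$ squared norms, with $\eta=\epsilon/L$ and samples from Algorithm 1. Lemma 2 and (13) allow
$$\sigma_l=CBe^{-l\theta},\qquad M_l=CBL^2e^{l(\pi/4-\theta)}.$$
The total error is at most $C\epsilon$. Up to powers of $|\log\epsilon|$, the cost is
$$\epsilon^{-2}\max_{1\le l\le L}e^{l(\pi/2-4\theta)}\le C\max\{\epsilon^{-2},\epsilon^{-\pi/(4\theta)}\}.$$
Since $\pi/(4\theta)=\gamma/2$, the claim follows. □

### 4.3. MLMC Gradient Projection Algorithm

Now assume only H1 and H2, with any $\lambda>0$. The algorithm evaluates an iterate of (5) at a given information state by calling estimators of earlier iterates.

Let $g$ be a function on either of the two probability spaces in (8), and let $A\ge1$. Call $g$ *$A$-simulable* if $\|g\|_4\le A$ and, for every $l\ge0$, some procedure $\hat g_l$ uses at most $A8^l$ operations and satisfies $\|\hat g_l-g\|_4\le A2^{-l}$. The norm includes the randomness of the procedure.

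**Lemma 4.** There is a universal constant $C_0\ge1$ such that, if $g$ and $g'$ are $A$-simulable, the following functions are $C_0A$-simulable:

1. $\alpha g+\alpha'g'$, where $|\alpha|,|\alpha'|\le2$;
2. $z\mapsto\psi(z,g(z))$, where $\psi(z,\cdot)$ is $\mathbf P_K$ or $\kappa^{-1}\nabla h(z,\cdot)$;
3. $Sg$ or $S^*g$, according to the domain of $g$.

**Proof.** In the first two cases, substitute $\hat g_l$ and $\hat g'_l$. In the second case, use that $\psi(z,\cdot)$ is 1-Lipschitz and $\|\psi(\cdot,0)\|_4\le4$.

In the third case, use (8) and put
$$D_j=M\big(\hat g_j(z')-\hat g_{j-1}(z')\big),\qquad\hat g_{-1}=0.$$
Then $\|D_j\|_4\le3A2^{-j}$. For $0\le j\le l$, average $6^{l-j}$ copies of $D_j$, all independent given $z$. Return the sum of these averages.

The conditional mean of the result is $E[M\hat g_l(z')\mid z]$. By Jensen's inequality it is within $A2^{-l}$ of the target in $L^4$. By (9), the squared $L^4$ norm of the fluctuation is at most
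$$\sqrt3\sum_{j=0}^l6^{j-l}(6A2^{-j})^2\le108\sqrt3\,A^24^{-l}.$$
The work is at most a universal multiple of $A\sum_j6^{l-j}8^j\le4A8^l$. □

**Theorem 3.** There is a universal constant $C_*$ such that, under H1 and H2 and for $0<\epsilon<1$, Tasks A and V can be solved at cost at most $(2\kappa/\epsilon)^{C_*\sqrt\kappa}$.

**Proof.** Take $n=\lceil\sqrt\kappa\log(128\kappa^2/\epsilon^2)\rceil$. By (6), $\|u^{(n)}-u^*\|\le\epsilon/2$ and $J(u^{(n)})-V\le\epsilon^2/8$.

One step of (5) consists of six operations from Lemma 4. Hence $u^{(n)}$ and $y=Su^{(n)}$ are $A$-simulable with
$$A=C_0^{6n+1}=(2\kappa/\epsilon)^{O(\sqrt\kappa)}.$$
All implied constants in this proof are universal.

For Task A, run the estimator $\hat u_l$ of $u^{(n)}$ with $l=\lceil\log_2(2A/\epsilon)\rceil$ and project onto $K$. The cost is $O(A^4\epsilon^{-3})$.

For Task V, draw $(t,\omega)\sim\nu\otimes\mathbb P$ and $z\sim\mu$, and form $h(t,\omega,\hat y_l)+\frac12|\hat u_l(z)|^2$. We have
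$$|h(y)-h(y')|\le(|\nabla h(0)|+\lambda|y|+\lambda|y'|)\,|y-y'|.$$
By Hölder's inequality, the sample has $L^2$ norm $O(\kappa A^2)$, and its mean is within $O(\kappa A^22^{-l})$ of $J(u^{(n)})$. Choose $2^l$ to be a sufficiently large universal multiple of $\kappa A^2/\epsilon$, up to rounding, and average $4^l$ samples. The error is at most $\epsilon$, and the cost is $O(A(\kappa A^2/\epsilon)^5)$. □

## 5. Examples and Lower Bounds

Both examples are instances of the scalar problem

$$\min_u\ \frac\lambda2E(y_1-\xi)^2+\frac12E\int_0^1u_t^2dt,\qquad dy=u\,dt,\quad y_0=0,\quad|\xi|\le1.\tag{14}$$

It satisfies H1–H3. Put $T=SS^*=\int_0^1E[\,\cdot\mid\mathcal G_t]\,dt$ and $R=(I+\lambda T)^{-1}$. Then (7) becomes

$$u_t^*=\lambda E[R\xi\mid\mathcal G_t],\qquad V=\frac\lambda2E[\xi\,R\xi].\tag{15}$$

For lower bounds, we let the algorithm know $\Omega$, $\mathbb P$ and $G$ completely. It may evaluate $\xi$ at arbitrary, adaptively chosen points, and only these evaluations are counted. An evaluation of $h$ or $\nabla h$ reveals no more than one value of $\xi$.

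Let $n_A(\epsilon)$ and $n_V(\epsilon)$ be the infima of the worst-case expected count, over all randomized algorithms that solve the respective task for every $|\xi|\le1$.

### 5.1. Example 1: Perfect Recall

**Proposition 1.** If $\mathcal G_t$ is increasing, both tasks for (14) can be solved at cost $C\epsilon^{-2}$ for $0<\epsilon<1$. For deterministic controls and uniform $\Omega=[0,1]$, we have $n_A(\epsilon),n_V(\epsilon)\ge c\epsilon^{-2}$ for small $\epsilon$.

**Proof.** Write $E_t=E[\,\cdot\mid\mathcal G_t]$ and $w(t)=\lambda/(1+\lambda(1-t))^2$. Since $E_sE_t=E_{\min(s,t)}$,
$$(I+\lambda T)\Big(I-\int_0^1w(t)E_t\,dt\Big)=I+\int_0^1\Big[\lambda-(1+\lambda(1-t))w(t)-\lambda\int_t^1w\Big]E_t\,dt=I.$$
Thus $R=I-\int_0^1w(t)E_t\,dt$. By (15), both quantities have bounded unbiased estimators of bounded cost.

For deterministic controls, $u^*=\lambda E\xi/\kappa$. The values for the targets $(1+\xi)/2$ and $(1-\xi)/2$ differ by $\lambda E\xi/(2\kappa)$. Either task therefore estimates $E\xi$ with error $C\epsilon$. By Bakhvalov's classical bound [23, Section 2.2], this requires $c\epsilon^{-2}$ evaluations on the class $|\xi|\le1$. □

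### 5.2. Example 2: One Missing Variable

From now on let $\lambda>1$, so that $\theta=\arctan\lambda^{-1/2}<\pi/4$. Let $L$ be a large integer, and put $N=L^4$ and $\varrho=1-1/L$. Give $\Omega=\{1,\dots,N\}^N$ the uniform law. During $[(i-1)/N,i/N)$, the controller observes every coordinate except the $i$th.

We regard operators as matrices indexed by $\Omega$ and write $\overline{\operatorname{tr}}=|\Omega|^{-1}\operatorname{tr}$. Let $E_i$ average over coordinate $i$. The $E_i$ are commuting, symmetric, stochastic projections, and $T=N^{-1}\sum_iE_i$.

For $D\subset\{1,\dots,N\}$, put $E_D=\prod_{i\in D}E_i$. With $\beta(s)=1-e^{-\lambda s/N}$,

$$R=\int_0^\infty e^{-s}\prod_i(I-\beta(s)E_i)\,ds=\sum_Dc_DE_D,\qquad\sum_{|D|=k}|c_D|\le\lambda^k.\tag{16}$$

Here $c_D=\int_0^\infty e^{-s}(-\beta(s))^{|D|}ds$. The bound follows from $\beta(s)\le\lambda s/N$ and $\binom Nk\le N^k/k!$.

Let $d(v,w)$ be the Hamming distance. For $0\le x\le1$, the matrix
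$$\Gamma_x=\prod_i\big((1-x)I+xNE_i\big)$$
is positive semidefinite, with entries $x^{d(v,w)}$. Let $\phi$ be the standard normal density, put $x(\zeta)=\varrho\tanh^2\zeta$, and define

$$\Sigma=\int_{\mathbb R}\Gamma_{x(\zeta)}\phi(\zeta)\,d\zeta,\qquad\Delta=\int_{\mathbb R}\Gamma_{x(\zeta)}\cos(L\zeta)\phi(\zeta)\,d\zeta.\tag{17}$$

Then $\pm\Delta\preceq\Sigma$ and $|\Delta(v,w)|\le\Sigma(v,w)\le1$. All these matrices are polynomials in the $E_i$, so they commute.

The next lemma shows that $\Delta$ has a much larger effect on the optimal value than on any single covariance.

**Lemma 5.** Put $\delta=2e^{-L\pi/4}$ and $a=\overline{\operatorname{tr}}(R\Delta)$. For all large $L$,

$$\max_{v,w}|\Delta(v,w)|\le\delta,\qquad a\ge ce^{-L\theta},\qquad|\Omega|^{-2}\sum_{v,w}\Sigma(v,w)^2\le e^{-(N-1)/L}.\tag{18}$$

**Proof.** By evenness, we may replace $\cos(L\zeta)$ by $e^{iL\zeta}$. In the strip $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$, with equality on its boundary. The integral of $|\phi|$ along each horizontal line in the strip is at most $e^{\pi^2/32}<2$. Gaussian decay justifies all contour shifts below.

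Shifting to $\operatorname{Im}\zeta=\pi/4$ gives the first bound. For the third, $\Sigma(v,w)^2\le\varrho^{d(v,w)}$, whose average is $(\varrho+(1-\varrho)/N)^N\le e^{-(N-1)/L}$.

For the second bound, put $x'=x+(1-x)/N$. Since $\overline{\operatorname{tr}}(E_D\Gamma_x)=(x')^{|D|}$, formula (16) gives
$$a=\int_{\mathbb R}r_N(x(\zeta))e^{iL\zeta}\phi(\zeta)\,d\zeta,\qquad r_N(x)=\int_0^\infty e^{-s}(1-\beta(s)x')^Nds.$$
The function $r_N$ is a polynomial. Let $a_0$ be the same integral with $r_N(x)$ replaced by $1/(1+\lambda x)$.

*The main term.* Put $\theta_L=\arctan(\lambda\varrho)^{-1/2}=\theta+O(1/L)$. For large $L$, the integrand of $a_0$ has exactly one pole in $0\le\operatorname{Im}\zeta\le\pi/4$, at $i\theta_L$. On the upper boundary, $|1+\lambda x(\zeta)|\ge\lambda\varrho-1\ge c$. The residue theorem gives
$$a_0=\frac{\pi\sqrt{\lambda\varrho}}{1+\lambda\varrho}\,\phi(i\theta_L)e^{-L\theta_L}+O(e^{-L\pi/4})\ge ce^{-L\theta}.$$

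*The difference.* Shift the integral for $a-a_0$ to $\operatorname{Im}\zeta=\theta-1/L$, which crosses no pole. Put $\tau=\tan^2(\theta-1/L)$, so that $1-\lambda\tau\ge c/L$. On this line, $|\cosh\zeta|^{-2}\le1+\tau$. Hence $x=x(\zeta)$ satisfies
$$|x|\le1,\qquad|1-x'|\le|1-x|\le1+\tau,\qquad\operatorname{Re}x\ge-\tau.$$

Write $\alpha=\lambda s/N$, so that $\beta=1-e^{-\alpha}$. Both $1-\beta x'=(1-\beta)+\beta(1-x')$ and $e^{-\alpha x}$ have modulus at most $e^{\alpha\tau}$. By Taylor's formula, they differ by at most $(2\alpha/N+\alpha^2)e^{\alpha\tau}$. Taking $N$th powers gives
$$|(1-\beta x')^N-e^{-\lambda sx}|\le\frac{2\lambda s+\lambda^2s^2}{N}\,e^{\lambda\tau s}.$$
Integration against $e^{-s}$ yields $|r_N(x)-1/(1+\lambda x)|\le CL^3/N=C/L$. Thus $|a-a_0|\le CL^{-1}e^{-L\theta}$, and the second bound follows. □

We will use random targets. Let $f$ be a centered Gaussian vector indexed by $\Omega$, with variances at most 3, and let $\xi$ be $f/N$ clipped to $[-1,1]$. The probability that any entry is clipped is at most $2N^Ne^{-N^2/6}=o(1)$.

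Suppose an algorithm makes at most $n/10$ evaluations in expectation for every admissible target, where $n\le|\Omega|$. It then exceeds $n$ evaluations with probability at most $1/10$. Its *stopped version* outputs zero in that case. We pad the stopped version so that it reads exactly $n$ distinct entries of $f$.

Fix its input and random seed. The event that it reads $v_1,\dots,v_n$ is determined by $f(v_1),\dots,f(v_n)$. Therefore:

> (∗) Given the transcript, $f$ has the same conditional law as if the queried points had been fixed in advance.

### 5.3. Lower Bound for the Optimal Action

**Theorem 4.** Let $\lambda>1$. For every sufficiently small $\epsilon$, there is $N\le C|\log\epsilon|^4$ such that Example 2 satisfies
$$n_A(\epsilon)\ge c\,\epsilon^{-\gamma}|\log\epsilon|^{-C}.$$

**Proof.** Let $f$ have covariance $I+\Sigma$, and put $n=\lfloor1/\delta\rfloor$. Fix a time in the $i$th interval and a scenario $v$. Define the vectors $\mathbf e=E_i\mathbf 1_v$ and $\ell=R\mathbf e$. By (15), if no entry is clipped, the optimal action is $\lambda\ell^\top f/N$.

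Let $Q$ be the set queried by a stopped algorithm. By (∗), the conditional law of $\ell^\top f$ is Gaussian with variance
$$\mathcal E=(\ell-q)^\top(I+\Sigma)(\ell-q)$$
for some vector $q$ supported on $Q$. We show that $\mathcal E\ge ca$ for every such $Q$ and $q$.

Put $\Delta'=(I+\lambda T)\Delta$. Simultaneous diagonalization gives $\pm\Delta'\preceq\kappa\Sigma$. Since $T$ is stochastic, the entries of $\Delta'$ are bounded by $\kappa\delta$. Since $\mathbf e$ is a probability vector, the entries of $\Delta'\ell=\Delta\mathbf e$ are bounded by $\delta$.

The number $\ell^\top\Delta'\ell=(E_iR\Delta)(v,v)$ is independent of $i$ and $v$ by symmetry. Averaging over both and using $\lambda TR=I-R$, we get
$$\ell^\top\Delta'\ell=\overline{\operatorname{tr}}(TR\Delta)=(\overline{\operatorname{tr}}\,\Delta-a)/\lambda.$$
On the other hand,
$$\ell^\top\Delta'\ell=(\ell-q)^\top\Delta'(\ell-q)+2q^\top\Delta'\ell-q^\top\Delta'q.$$
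With $|q|_1=\sum_w|q(w)|$, it follows that

$$(a-\delta)/\lambda\le\kappa\mathcal E+2\delta|q|_1+\kappa\delta|q|_1^2.\tag{19}$$

It remains to bound $|q|_1$. Put $\eta=\log(2\lambda)/\log N$, which tends to zero. Each $E_D\mathbf e$ is a probability vector with entries at most $N^{-|D|}$. By (16),
$$\sum_{w\in Q}|\ell(w)|\le\sum_{k\ge0}\lambda^k\min\{1,nN^{-k}\}\le n^\eta\sum_{k\ge0}(\lambda N^{-\eta})^k=2n^\eta.$$
Also $\sum_w(\ell(w)-q(w))^2\le\mathcal E$. Hence $|q|_1\le2n^\eta+\sqrt{n\mathcal E}$. Since $n\delta\le1$, inequality (19) gives
$$a\le C\mathcal E+C\delta^{1-2\eta}.$$
By (18) and $\theta<\pi/4$, the last term is $o(a)$. Thus $\mathcal E\ge ca$.

A Gaussian variable differs from any fixed number by at least half its standard deviation with probability greater than $0.6$. Consider an algorithm whose expected count is at most $n/10$ for every target. With probability at least $0.5-o(1)$, it is not stopped, no entry is clipped, and its error is at least $c\sqrt a/N$. For some admissible target, its mean square error is therefore at least $c_1L^{-8}e^{-L\theta}$, where $c_1>0$ depends only on $\lambda$.

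Choose the largest $L$ for which this number exceeds $\epsilon^2$. Then $L\le C|\log\epsilon|$ and $e^{L\theta}\ge c\epsilon^{-2}|\log\epsilon|^{-8}$. The bound $n_A(\epsilon)\ge n/10\ge ce^{L\pi/4}$ proves the theorem. □

### 5.4. Lower Bound for the Optimal Value

Let $f^\pm$ be centered Gaussian vectors with covariances $I+\Sigma\pm\Delta$.

**Lemma 6.** If a randomized algorithm $\mathcal A$ adaptively reads at most $n\le|\Omega|$ entries and has output in $[0,1]$, then
$$|E\mathcal A(f^+)-E\mathcal A(f^-)|\le CnN\delta.$$

**Proof.** We may fix the seed and assume that exactly $n$ distinct entries are read. Let $Z$ be a standard Gaussian vector indexed by $\Omega$. The function $\tilde{\mathcal A}(g)=E\mathcal A(g+Z)$ is smooth with bounded derivatives.

For $-1\le\tau\le1$, let $g_\tau$ be centered Gaussian with covariance $\Sigma+\tau\Delta$, independent of $Z$. For $|\tau|<1$, Gaussian interpolation and differentiation of the density of $Z$ give

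$$\frac d{d\tau}E\tilde{\mathcal A}(g_\tau)=\frac12E\sum_{v,w}\Delta(v,w)\,\partial_v\partial_w\tilde{\mathcal A}(g_\tau)=\frac12E\big[\mathcal A(g_\tau+Z)(Z^\top\Delta Z-\operatorname{tr}\Delta)\big].\tag{20}$$

Condition on $g_\tau$. Let $v_1,\dots,v_n$ be the queried points and put $Z_k=Z(v_k)$. The point $v_k$ is determined by $Z_1,\dots,Z_{k-1}$. By the argument for (∗), the $Z_k$ are independent standard normals, and so are the unread entries given the transcript.

Given the transcript, the conditional mean of $Z^\top\Delta Z-\operatorname{tr}\Delta$ is therefore

$$\sum_{k=1}^n\Delta(v_k,v_k)(Z_k^2-1)+2\sum_{k=1}^nZ_kY_{k-1}(v_k),\qquad Y_k(w)=\sum_{j\le k}\Delta(w,v_j)Z_j.\tag{21}$$

For fixed $w$, the coefficients in $Y_k(w)$ are predictable and bounded by $\delta$. Hence $Ee^{sY_k(w)}\le e^{s^2n\delta^2/2}$ for all real $s$. A union bound gives
$$E\max_wY_k(w)^2\le Cn\delta^2\log|\Omega|\le Cn\delta^2N^2.$$
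Both sums in the conditional mean (21) have martingale differences as summands. Its $L^2$ norm is thus at most $\delta\sqrt{2n}+CnN\delta$.

Since $\mathcal A$ is a function of the transcript, (20) is bounded in modulus by $CnN\delta$. Integrating over $\tau$ proves the claim. □

**Theorem 5.** Let $\lambda>1$. For every sufficiently small $\epsilon$, there is $N\le C|\log\epsilon|^4$ such that Example 2 satisfies
$$n_V(\epsilon)\ge c\,\epsilon^{-\gamma/2}|\log\epsilon|^{-C}.$$

**Proof.** Put $\mathcal Q(f)=|\Omega|^{-1}f^\top Rf$ and $m_0=\overline{\operatorname{tr}}(R(I+\Sigma))$. Then $E\mathcal Q(f^\pm)=m_0\pm a$. Since $0\preceq R\preceq I$, the Gaussian variance formula and (18) give
$$\operatorname{Var}\mathcal Q(f^\pm)\le2|\Omega|^{-2}\operatorname{tr}\big[(I+\Sigma\pm\Delta)^2\big]\le4|\Omega|^{-1}+16e^{-(N-1)/L}=o(a^2).$$
If no entry is clipped, $V=\lambda\mathcal Q(f)/(2N^2)$. So, under $f^\pm$ and with probability $1-o(1)$,
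$$\pm\Big(V-\frac{\lambda m_0}{2N^2}\Big)\ge\frac{\lambda a}{4N^2}.$$

Suppose that $\epsilon\le\lambda a/(20N^2)$, and that an algorithm solves Task V with expected count at most $n/10$. By Chebyshev's inequality, its error is less than $5\epsilon$ with probability at least $24/25$.

Compare the output of its stopped version with $\lambda m_0/(2N^2)$. For large $L$, this identifies the sign with probability at least $3/4$ under each law. That contradicts Lemma 6 if $n=\lfloor c_2/(N\delta)\rfloor$ and $c_2$ is small enough. Hence
$$n_V(\epsilon)\ge cL^{-4}e^{L\pi/4}.$$

By (18), the condition on $\epsilon$ holds whenever $\epsilon\le c_3L^{-8}e^{-L\theta}$, for a suitable $c_3>0$. Choosing the largest such $L$ proves the theorem. □

Proposition 1 and Theorems 4 and 5 match Theorems 1 and 2 for every $\lambda>0$, up to logarithmic factors. These lower bounds also apply to the class H1–H2. Since $\gamma\ge\max\{2,\frac\pi2\sqrt\lambda\}\ge\sqrt\kappa$, the order of the exponent in Theorem 3 is optimal.

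**Remark 1 (Brownian realization).** Let $W$ be a scalar Brownian motion started at time $-1$, and divide $[-1,0]$ into $N$ equal windows. Let $v_i$ record which of $N$ equally likely intervals contains the $i$th increment. During the $i$th control interval, let the controller know all past increments of $W$ except those within the $i$th window. On functions of $v$, conditional expectation is then $E_i$, so Theorems 4 and 5 apply. Thus a non-anticipative controller needs to lose only one moving window of length $1/N$ for these bounds to hold.

**Remark 2 (smooth targets).** No fixed order of smoothness removes these bounds. Take $\omega$ uniform on $[0,1)^N$ and write $N\omega_i=v_i-1+b_i$, with $v_i$ an integer and $0\le b_i<1$. During the $i$th interval, hide only $v_i$.

Choose a smooth $\chi:(0,1)\to[0,1]$ with compact support, equal to one on a set of measure at least $1-1/(2N)$, whose $k$th derivative is $O_k(N^k)$. For a suitable $c_r>0$, the target
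$$c_rN^{-2r}\xi(v)\prod_i\chi(b_i)$$
has all partial derivatives of order at most $r$ bounded by one. Evaluating it or its derivatives reveals only one value of $\xi$.

The $b_i$ are always observed and are independent of $v$. By (15), the optimal action is multiplied by $c_rN^{-2r}\prod_i\chi(b_i)$, and the value by the mean square of this factor. The product equals one with probability at least $1/2$. Theorems 4 and 5 therefore persist, with constants and logarithmic powers that also depend on $r$.

## 6. Conclusions

For unconstrained quadratic tracking under H1 and H3, we have determined the worst-case simulation cost over all exogenous information patterns, up to logarithmic factors. The exponent is $\gamma$ for an optimal action and $\max\{2,\gamma/2\}$ for the optimal value. Strong convexity alone therefore does not give the Monte Carlo rate, whatever the algorithm. Under H1 and H2 it does give polynomial cost, with a number of operations independent of the dimension, and MLMC gradient projection attains the optimal order $\sqrt\kappa$ of the exponent.

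The exact exponent for constrained or non-quadratic problems remains open. The results also do not cover observations affected by the control, states that depend nonlinearly on the control, or unbounded kernels.
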